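# How Many Nearest Neighbor Rules Can Leave-One-Out Compare?

Claude

*Autonomous unpublished manuscript*

### A √n Threshold for Feature Selection and Metric Learning

## Abstract

We determine, up to a logarithmic factor in the exponent, how many nearest neighbor classifiers can be compared by their leave-one-out error on $n$ examples before the comparison overfits. The answer is $e^{\sqrt n}$, whereas a validation set of the same size supports $e^{o(n)}$ candidates.

The main tool is a one-sided inequality. For every distribution, every distance and every $k<n$, the leave-one-out error of the $k$-nearest neighbor rule understates its risk by more than $t$ with probability at most $40n^3e^{-ct^4\sqrt n}$, where $c>0$ is absolute. No comparable two-sided inequality exists.

We prove that: (1) a search over $N$ distances and all $k$ is safe when $\log N=o(\sqrt n)$; (2) with $\log N=O(\sqrt n\log n)$, the search can return a classifier no better than a coin although a nearly perfect one is available; (3) a search over all subsets of $d$ Euclidean features is safe when $d=o(\sqrt n)$, and can report nearly zero error on nearly pure noise when $d=O(\sqrt n\log n)$; (4) tuning $k$ and a Mahalanobis metric together by leave-one-out is universally consistent.

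## 1 Introduction

### 1.1 The Problem: Tuning Without a Test Set

A nearest neighbor classifier is specified by a distance and a number of neighbors $k$. A common way to choose them is to try many candidates and keep the one with the smallest leave-one-out error. Wrapper methods use cross-validation to search over feature subsets [16], and neighbourhood components analysis optimizes a smoothed leave-one-out error over metrics [12]. Such searches are known to overfit in experiments [19]. How large can the search be before this happens?

For a separate validation set, Hoeffding's inequality answers the question. For leave-one-out, the classical inequalities deteriorate with $k$, and the exponential ones also deteriorate exponentially with the dimension [5, 7, 8, 20]. They do not support a union bound even over the $n-1$ values of $k$.

This weakness is unavoidable for two-sided bounds. Take fair random labels, $n$ even and $k=n-1$. With probability of order $n^{-1/2}$ the classes have equal size. Every deleted point is then outvoted, so the leave-one-out error is $1$ while the risk is $1/2$. Examples of this kind are classical; see [7, 15].

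### 1.2 The Approach: Bounding Optimism Only

In that example the estimate is too pessimistic, which can at worst eliminate one candidate. Overfitting comes from the opposite error, because a search seeks out optimistic estimates. We therefore bound only the *optimism*, defined as risk minus leave-one-out error. Its tail turns out to be stretched exponential, uniformly in $k$ and in the geometry.

### 1.3 The Voting Parallel

Give each vertex of a directed graph a random sign, and let it guess its own sign by polling its out-neighbors. No vertex polls itself, so on average half the guesses are right. Optimism corresponds to many more than half being right.

We show that narrowly decided polls are, with overwhelming probability, nearly determined by a few linear statistics of the signs. Once these statistics are fixed, a vertex can influence its own poll indirectly. Because the adjacency matrix has entries $0$ and $1$, fixing $r$ statistics makes this influence appreciably positive for only $O(r^2)$ vertices. The threshold $\sqrt n$ comes from this square.

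### 1.4 Overview of Contributions

1. **Agreement Bound** (Theorem 1): in any threshold network on $m$ vertices, a constant excess of correct guesses has probability $e^{-\Omega(\sqrt m)}$.
2. **Uniform Optimism Bound** (Theorem 2): the same tail holds for nearest neighbor rules.
3. **Oracle Inequality and Consistency** (Corollaries 1 and 2): guarantees for tuning features, metrics and $k$ on the training sample.
4. **Failure of Feature Selection** (Theorem 3): $O(\sqrt n\log n)$ Euclidean features suffice to overfit almost completely.
5. **Failure with Few Neighbors** (Theorem 4): the exponent $\sqrt n$ is optimal up to a factor $\log n$, even for $k\le n^{3/4}$.

**Organization.** Section 2 fixes notation. Section 3 develops four lemmas, which Section 4 combines into the upper bounds. Section 5 gives applications and Section 6 the lower bounds. Sections 7–9 cover earlier work, open problems and limitations.

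## 2 Background

### 2.1 Nearest Neighbor Rules

Let $(X_i,Y_i)_{i\le n}$, $n\ge2$, be i.i.d. copies of $(X,Y)\in\mathcal X\times\{-1,1\}$. A *dissimilarity* is any measurable $\rho:\mathcal X^2\to\mathbb R$. We set $\operatorname{sgn}0=-1$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between statements.

**Definition 1 (Risk and Leave-One-Out Error).** For $1\le k\le n-1$, the rule $(\rho,k)$ sorts the training points by $\rho(x,X_i)$, breaks ties by index, and predicts the sign of the sum of the first $k$ labels. Its risk given the sample is $L(\rho,k)$. Its leave-one-out error $\hat L(\rho,k)$ is the fraction of sample points misclassified by the rule trained on the other $n-1$ points.

Write $R_{n-1}(\rho,k)$ for the expected risk with $n-1$ training points. Then $\mathbb E\hat L(\rho,k)=R_{n-1}(\rho,k)$.

**Definition 2 (Growth Function).** The *comparison table* of $\rho$ on $x_1,\dots,x_m$ records, for all $i,j,l$, whether $\rho(x_i,x_j)-\rho(x_i,x_l)$ is negative, zero or positive. For a family $\mathcal R$ of dissimilarities, $\Delta(m)$ is the largest number of tables that $\mathcal R$ produces on $m$ points.

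Clearly $\Delta(m)\le|\mathcal R|$. For infinite families we make the usual assumption that suprema and selected minimizers are measurable.

### 2.2 Standard Tools

Besides the Hoeffding and Chernoff bounds, we use three facts.

**Sign patterns.** Any $N$ affine functions on $\mathbb R^p$ produce at most $(2N+1)^p$ patterns in $\{-,0,+\}^N$. This follows from the recurrence $f(N,p)\le f(N-1,p)+2f(N-1,p-1)$ for the faces of a hyperplane arrangement.

**Geometric Brascamp–Lieb inequality [3].** Let $e_u$ be unit vectors and $c_u>0$, with $\sum_uc_ue_ue_u^\top\preceq I$. For a standard Gaussian vector $\gamma$, a standard Gaussian scalar $\gamma_0$ and measurable $\varphi_u\ge0$,
$$
\mathbb E\prod_u\varphi_u(\langle\gamma,e_u\rangle)^{c_u}\le\prod_u\big(\mathbb E\varphi_u(\gamma_0)\big)^{c_u}.\tag{1}
$$
The usual statement has Lebesgue measure and $\sum_u c_ue_ue_u^\top=I$. To obtain (1), complete the sum to $I$ with additional terms having $\varphi_u=1$, and multiply each $\varphi_u$ by the Gaussian density.

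**Stone's theorem [22; 7, Theorem 6.4].** For the Euclidean distance on $\mathbb R^d$ and any fixed distribution, the expected risk tends to the Bayes risk if $k\to\infty$ and $k/n\to0$.

## 3 The Low-Rank Framework

**Definition 3 (Threshold Network).** A threshold network on $m\ge2$ vertices consists of a matrix $A\in\{0,1\}^{m\times m}$ with zero diagonal and thresholds $\theta_v\in\mathbb R\setminus\mathbb Z$. Write $A_v$ for row $v$. For $\xi\in\{-1,1\}^m$, define the *margins*, *votes* and *agreement* by
$$
g_v=\langle A_v,\xi\rangle-\theta_v,\qquad f_v=\operatorname{sgn}g_v,\qquad Z=\sum_v\xi_vf_v .
$$

Margins are never zero. Throughout this section the network is fixed and $\xi$ is uniform. A *$\tau$-random set* contains each vertex independently with probability $\tau$.

### 3.1 Self-Influence

Fix a nonempty $J\subseteq[m]$, an integer $r\ge1$, and a decomposition of the principal submatrix on $J$:
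$$
A_{J\times J}=M+E,\qquad\operatorname{rank}M\le r,\qquad s_v=\Big(\sum_{u\in J\setminus\{v\}}E_{vu}^2\Big)^{1/2}.\tag{2}
$$

**Lemma 1 (Positive Self-Influence Is Rare).** At most $4r^2$ vertices $v\in J$ satisfy $E_{vv}>s_v$.

*Proof.* Let $D$ be the set of these vertices, and put $F_{vu}=M_{vu}^2-M_{vu}$. The entrywise square of $M$ has rank at most $r^2$, so $\operatorname{rank}F\le2r^2$.

If $A_{vu}=0$ then $F_{vu}=E_{vu}^2+E_{vu}$. If $A_{vu}=1$ then $F_{vu}=E_{vu}^2-E_{vu}$. The off-diagonal part of row $v$ of $F$ therefore has Euclidean norm at most $s_v^2+s_v$. Since $A_{vv}=0$, each $v\in D$ has $F_{vv}>s_v^2+s_v$.

Restrict $F$ to $D\times D$ and divide each row by its diagonal entry. The resulting matrix $G$ has trace $|D|$ and $\|G\|_F^2\le2|D|$. The inequality $(\operatorname{tr}G)^2\le\operatorname{rank}(G)\|G\|_F^2$ gives $|D|\le2\operatorname{rank}G\le4r^2$. ∎

**Remark 1 (Why the Bound Is One-Sided).** For the complete graph, $A=\mathbf 1\mathbf 1^\top-I$ is a decomposition with $r=1$, $s_v=0$ and $E_{vv}=-1$ for every $v$. Negative self-influence can thus occur at every vertex already in rank one. This is the example of Section 1.1.

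### 3.2 Robust Votes

**Lemma 2 (Robust Votes Show Little Agreement).** Fix a decomposition (2) and $0<\alpha<1/2$, and let $\Lambda=\log(2m+1)$. With probability at least $1-2e^{-r}$,
$$
\sum_{v\in J}\xi_vf_v\le2\,\#\{v\in J:s_v>\alpha|g_v|\}+48\alpha^2|J|+8r^2+\sqrt{6|J|r\Lambda}.
$$

*Proof.* **Splitting the margin.** Write the off-diagonal part of $E$ as $SU$, where $S=\operatorname{diag}(s_v)$ and the rows of $U$ have norm at most $1$. Let $\Pi$ project onto the top $r$ right singular vectors of $U$, with $\Pi=I$ if $|J|\le r$. Put $W=U(I-\Pi)$. Then
$$
\|W\|_F^2\le|J|,\qquad\|W\|_{\rm op}^2\le|J|/r .
$$
For $v\in J$ we have
$$
g_v=\hat g_v+s_v(W\xi_J)_v+E_{vv}\xi_v,\tag{3}
$$
where $\hat g_v=\big((M+SU\Pi)\xi_J\big)_v+\sum_{u\notin J}A_{vu}\xi_u-\theta_v$.

**The low-rank term.** Condition on the signs outside $J$. The vector $\hat g$ lies in a fixed affine subspace of dimension at most $2r$. Its sign vector therefore belongs to a fixed set of size at most $(2m+1)^{2r}$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-r}$,
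$$
\sum_{v\in J}\xi_v\operatorname{sgn}\hat g_v\le\sqrt{2|J|(2r\Lambda+r)}\le\sqrt{6|J|r\Lambda}.\tag{4}
$$

**The residual term.** Let $\lambda=r/(4|J|)$, let $\omega_i$ be the singular values of $W$, and let $\gamma$ be standard Gaussian. Since $2\lambda\omega_i^2\le1/2$,
$$
\mathbb Ee^{\lambda\|W\xi_J\|^2}=\mathbb Ee^{\sqrt{2\lambda}\langle\gamma,W\xi_J\rangle}\le\mathbb Ee^{\lambda\|W^\top\gamma\|^2}=\prod_i(1-2\lambda\omega_i^2)^{-1/2}\le e^{2\lambda\|W\|_F^2}\le e^{r/2}.
$$
Hence $\|W\xi_J\|^2\le6|J|$ with probability at least $1-e^{-r}$. In that case at most $24\alpha^2|J|$ vertices have $|(W\xi_J)_v|>1/(2\alpha)$.

**Combining the terms.** Call $v$ exceptional if $s_v>\alpha|g_v|$, or $E_{vv}>s_v$, or $|(W\xi_J)_v|>1/(2\alpha)$. If $v$ is not exceptional and $\xi_vf_v=1$, then (3) gives
$$
\xi_v\hat g_v\ge|g_v|-\tfrac12|g_v|-\alpha|g_v|>0 .
$$
So $\xi_vf_v\le\xi_v\operatorname{sgn}\hat g_v$ for every non-exceptional $v$. Each exceptional vertex adds at most $2$. The claim follows from (4), Lemma 1 and the count above. ∎

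### 3.3 Many Small Margins at Once

**Lemma 3 (Small-Ball Bound).** Let $B$ be a real $p\times m$ matrix, $T\ge1$ an integer, and $0<\beta\le1$. For $K\subseteq[m]$, restrict all rows to $K$, and let $d_j(K)$ be the distance from row $j$ to the span of the other rows. Suppose that a $(1/T)$-random set $K$ satisfies $\mathbb P\{d_j(K)\ge3\beta\}\ge3/4$ for each $j$. Then for every $y\in\mathbb R^p$,
$$
\mathbb P\{\|B\xi-y\|_\infty\le1\}\le\big(\sqrt e\,\eta^{2/3}\big)^p,\qquad\eta=\frac2{\beta\sqrt T}.
$$

*Proof.* We may assume $\eta\le1$. Let $b_u$ be the columns of $B$, and let $\gamma$ be standard Gaussian in $\mathbb R^p$.

**Fourier step.** The probability is at most
$$
e^{p/2}\,\mathbb Ee^{-\|B\xi-y\|^2/2}=e^{p/2}\,\mathbb Ee^{i\langle\gamma,B\xi-y\rangle}\le e^{p/2}\,\mathbb E\prod_u|\cos\langle\gamma,b_u\rangle| .
$$
For any partition $K_1,\dots,K_T$ of $[m]$, Hölder's inequality bounds this by
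$$
e^{p/2}\prod_{l=1}^T\Phi(K_l)^{1/T},\qquad\Phi(K)=\mathbb E\prod_{u\in K}|\cos\langle\gamma,b_u\rangle|^T.\tag{5}
$$

**A one-dimensional estimate.** Let $0<\lambda\le1$, $P>0$ and $a\in\mathbb R$. By unimodality, the density of $\lambda\gamma_0+a$ modulo $\pi$ is at most $1/(\lambda\sqrt{2\pi})+1/\pi$. Also $\cos z\le e^{-z^2/2}$ for $|z|\le\pi/2$. Therefore
$$
\mathbb E|\cos(\lambda\gamma_0+a)|^P\le\Big(\frac1{\lambda\sqrt{2\pi}}+\frac1\pi\Big)\sqrt{\frac{2\pi}P}\le\frac2{\lambda\sqrt P}.\tag{6}
$$

**One block.** Fix $K$, and put
$$
\Sigma=\sum_{u\in K}b_ub_u^\top,\qquad Q=(\Sigma+\beta^2I)^{-1/2},\qquad w_u=Qb_u,\qquad c_u=\|w_u\|^2 .
$$
Zero columns may be discarded. We have $\sum_uw_uw_u^\top=Q\Sigma Q\preceq I$, and in particular $c_u\le1$.

Since $\beta^2Q^2\preceq I$, we can write $\gamma=\beta Q\gamma'+\gamma''$ with $\gamma'$ standard Gaussian and $\gamma''$ independent of it. Condition on $\gamma''$, and apply (1) to $\gamma'$ with
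$$
e_u=w_u/\sqrt{c_u},\qquad\varphi_u(z)=\big|\cos(\beta\sqrt{c_u}\,z+\langle\gamma'',b_u\rangle)\big|^{T/c_u}.
$$
By (6), $\mathbb E\varphi_u(\gamma_0)\le\eta$. Hence $\Phi(K)\le\eta^{D(K)}$, where
$$
D(K)=\sum_uc_u=\operatorname{tr}(Q\Sigma Q)=\sum_{j=1}^p\big(1-\beta^2(Q^2)_{jj}\big).
$$
Moreover,
$$
1/(Q^2)_{jj}=\min\{z^\top(\Sigma+\beta^2I)z:z_j=1\}\ge d_j(K)^2+\beta^2 .
$$
Thus $D(K)\ge\sum_jd_j(K)^2/(d_j(K)^2+\beta^2)$.

**Choosing the partition.** Assign each column to an independent uniform block. Each block is then $(1/T)$-random, so $\mathbb ED(K_l)\ge\frac34\cdot\frac9{10}\,p\ge\frac23p$. Some partition therefore has $T^{-1}\sum_lD(K_l)\ge2p/3$. Use it in (5). ∎

### 3.4 Fragile Votes

For a list $V$ of vertices and a set $J\subseteq[m]$, let $\sigma(v;V,J)$ be the distance from $A_v|_J$ to the span of $\{A_u|_J:u\in V\}$. This distance is nondecreasing in $J$.

**Lemma 4 (Random Rows Explain the Small Margins).** Let $1/\delta\ge5$ and $r\ge1$ be integers, and put
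$$
\alpha=\sqrt\delta,\qquad\tau=\delta^5/(2\cdot10^5).
$$
Draw independently a list $V$ of $r-1$ i.i.d. uniform vertices, a uniform vertex $v$, and a $\tau$-random set $J$. Define
$$
\psi(\xi)=\mathbb P_{V,v,J}\{\sigma(v;V,J)>\alpha|g_v(\xi)|\}.
$$
Then $\mathbb E_\xi(\psi-2\delta)_+\le e^{-\delta r}$.

*Proof.* Fix vertices $v_1,\dots,v_r$, with repetitions allowed. Put $\sigma_j(J)=\sigma(v_j;(v_i)_{i\ne j},J)$ and
$$
\Psi(\xi)=\frac1r\sum_{j=1}^r\mathbb P_J\{\sigma_j(J)>\alpha|g_{v_j}(\xi)|\}\in[0,1].
$$
By exchangeability, $\psi$ is the average of $\Psi$ over i.i.d. uniform $v_1,\dots,v_r$. By Jensen's inequality it suffices to show $\mathbb P_\xi\{\Psi>2\delta\}\le e^{-\delta r}$ for the fixed list.

**Critical indices.** Let $\mu_j$ be the largest number with $\mathbb P_J\{\sigma_j(J)\ge\mu_j\}\ge\delta$. It does not depend on $\xi$, and $\mathbb P_J\{\sigma_j(J)>\mu_j\}\le\delta$. Call $j$ *critical* if $\alpha|g_{v_j}|<\mu_j$. A noncritical index contributes at most $\delta/r$ to $\Psi$. So $\Psi>2\delta$ requires at least $p=\lceil\delta r\rceil$ critical indices.

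**A fixed set of indices.** Let $T=10^5\delta^{-4}$, so that $(2/\delta)\tau=1/T$. A $(1/T)$-random set $K$ can be coupled to contain the union of $2/\delta$ independent $\tau$-random sets. By monotonicity,
$$
\mathbb P\{\sigma_j(K)\ge\mu_j\}\ge1-(1-\delta)^{2/\delta}\ge3/4 .
$$
Fix $p$ indices. If one has $\mu_j=0$, it cannot be critical. Otherwise apply Lemma 3 to the $p$ rows $(\alpha/\mu_j)A_{v_j}$, with $\beta=\alpha/3$ and $y_j=\alpha\theta_{v_j}/\mu_j$. Its hypothesis holds because dropping the other rows only increases distances. All $p$ indices are thus critical with probability at most
$$
\big(\sqrt e\,(36/(\delta T))^{1/3}\big)^p\le(\delta/e^2)^p .
$$

**Union bound.** There are $\binom rp\le(e/\delta)^p$ sets of $p$ indices. The total probability is at most $e^{-p}\le e^{-\delta r}$. ∎

## 4 Core Theorems

### 4.1 Agreement in Threshold Networks

**Theorem 1 (Agreement Bound).** For every threshold network on $m\ge2$ vertices and every $0<t\le1$,
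$$
\mathbb P\{Z\ge tm\}\le m\exp(-ct^4\sqrt m).
$$

*Proof.* **Parameters.** Let $\delta=1/\lceil62/t\rceil$, so that $t/63\le\delta\le t/62$. Take $\alpha,\tau$ from Lemma 4, $\Lambda=\log(2m+1)$, and
$$
r=\lfloor\sqrt{\delta\tau m}\rfloor=\Big\lfloor\delta^3\sqrt{m/(2\cdot10^5)}\Big\rfloor .
$$
If $\delta r<6\Lambda$, then $t^4\sqrt m\le C\log m$, and the claim is trivial for small enough $c$. Assume from now on that $\delta r\ge6\Lambda$.

**A random decomposition.** Draw $V$ and $J$ as in Lemma 4, independently of $\xi$. For each $v\in J$, choose a linear combination of the rows $A_u$, $u\in V$, that is closest to $A_v$ on $J\setminus\{v\}$. Let row $v$ of $M$ be its restriction to $J$. This gives a decomposition (2) that does not depend on $\xi$, with
$$
s_v=\sigma(v;V,J\setminus\{v\}).
$$
The set $J\setminus\{v\}$ is independent of the event $v\in J$, and $\sigma$ is monotone. So for every $\xi$,
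$$
\mathbb E_{V,J}\,\#\{v\in J:s_v>\alpha|g_v|\}\le\tau m\,\psi(\xi).
$$

**Averaging.** Let $\mathcal B_{V,J}$ be the set of $\xi$ for which the inequality of Lemma 2 fails, taken empty if $J=\emptyset$. After adding $|J|\mathbf 1_{\mathcal B_{V,J}}$ to its right side, that inequality holds for all $\xi$. Average it over $V,J$ and divide by $\tau m$. Using $\mathbb E\sqrt{|J|}\le\sqrt{\tau m}$, we get
$$
\frac Zm\le2\psi+48\delta+\frac{8r^2}{\tau m}+\sqrt{\frac{6r\Lambda}{\tau m}}+b,\qquad b(\xi)=\frac{\mathbb E_{V,J}\big[|J|\mathbf 1_{\mathcal B_{V,J}}(\xi)\big]}{\tau m}.
$$
Lemma 2 gives $\mathbb E_\xi b\le2e^{-r}$. The choice of $r$ gives $r^2/(\tau m)\le\delta$ and $6r\Lambda/(\tau m)\le6\delta\Lambda/r\le\delta^2$. Hence
$$
Z/m\le61\delta+2(\psi-2\delta)_++b .
$$
By Markov's inequality and Lemma 4,
$$
\mathbb P\{Z\ge62\delta m\}\le(4/\delta)e^{-\delta r}.
$$
Finally, $\delta r\ge1$ implies $m\ge\delta^{-8}\ge4/\delta$, and $r\ge1$ implies $\delta r\ge\delta^4\sqrt m/900$. ∎

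### 4.2 Optimism of Nearest Neighbor Rules

**Theorem 2 (Uniform Optimism Bound).** For every distribution, every family $\mathcal R$ of dissimilarities, $n\ge2$ and $0<t\le1$,
$$
\mathbb P\Big\{\sup_{\rho\in\mathcal R,\ k<n}\big(L(\rho,k)-\hat L(\rho,k)\big)>t\Big\}\le40n^3\,\Delta(2n)\,\exp(-ct^4\sqrt n).
$$

*Proof.* We may assume $nt^2\ge2$, since otherwise the bound exceeds $1$.

**Symmetrization.** Draw a pool of $2n$ i.i.d. examples and an independent uniform $\xi\in\{-1,1\}^{2n}$. Call $v$ *selected* if $\xi_v=1$. Conditionally on $\sum_v\xi_v=0$, the selected points in index order form an i.i.d. training sample, and the others form an independent test sample. Let $L'(\rho,k)$ be the test error.

Fix a training sample on which some candidate has $L-\hat L>t$. By Chebyshev's inequality, that candidate has $L'\ge L-t/2$ with probability at least $1/2$. Also $\mathbb P\{\sum_v\xi_v=0\}\ge1/(2n+1)$. The probability in the theorem is therefore at most
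$$
2(2n+1)\,\mathbb P\Big\{\sum_v\xi_v=0\ \text{ and }\ \sup_{\rho,k}(L'-\hat L)>t/2\Big\}.\tag{7}
$$
Condition on the pool. There are at most $n\Delta(2n)$ pairs consisting of a comparison table and a value of $k$. Fix one.

**Two threshold networks.** Put $h_1=\lfloor k/2\rfloor+1$ and $h_{-1}=\lceil k/2\rceil$. Since $h_1+h_{-1}=k+1$, exactly one label $y$ occurs at least $h_y$ times among $k$ neighbors, and it is the prediction. It is also the first label to reach its quota when the training points are scanned in order.

For a pool point $v$ with label $y$, order the other pool points by dissimilarity from $X_v$, breaking ties by index. Let $B_v$ be the set of those with label $y$ that precede the $h_{-y}$-th selected point with label $-y$. If there is no such selected point, let $B_v$ contain all other points with label $y$. For every $\xi$, define
$$
f_v=\operatorname{sgn}\Big(\sum_{u\in B_v}\xi_u-2h_y+|B_v|+\tfrac12\Big).
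$$
Thus $f_v=1$ exactly when $B_v$ contains at least $h_y$ selected points.

When $\sum_v\xi_v=0$, this means that the rule trained on the selected points other than $v$ classifies $v$ correctly. In that case
$$
\sum_v\xi_vf_v=n(1-2\hat L)-n(1-2L')=2n(L'-\hat L).
$$
So $L'-\hat L>t/2$ forces $Z_y:=\sum_{v:Y_v=y}\xi_vf_v>nt/2$ for one of the two labels.

**Applying Theorem 1.** Fix $y$ and condition on the signs of the points with label $-y$. This fixes every set $B_v$ with $Y_v=y$. Hence $Z_y$ is the agreement of a threshold network whose signs are still independent and uniform.

Pad this network to $2n$ vertices with isolated vertices carrying fresh signs. Their contribution is independent of $Z_y$ and is nonnegative with probability at least $1/2$. Theorem 1 gives
$$
\mathbb P\{Z_y>nt/2\}\le4n\exp\big(-c(t/4)^4\sqrt{2n}\big).
$$
Sum over the two labels and the $n\Delta(2n)$ pairs, and substitute into (7). The resulting prefactor is $16(2n+1)n^2\Delta(2n)\le40n^3\Delta(2n)$. ∎

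## 5 Feature Selection and Metric Learning

Let $(\hat\rho,\hat k)$ minimize $\hat L$ over $\rho\in\mathcal R$ and $1\le k<n$. Put $H=\log(n\Delta(2n))$.

**Corollary 1 (Oracle Inequality).** For every distribution,
$$
\mathbb E\sup_{\rho,k}(L-\hat L)_+\le C\Big(\frac H{\sqrt n}\Big)^{1/4},\qquad
\mathbb EL(\hat\rho,\hat k)\le\inf_{\rho,k}R_{n-1}(\rho,k)+C\Big(\frac H{\sqrt n}\Big)^{1/4}.
$$

*Proof.* Let $\Gamma$ be the supremum in the first bound. Since $40n^3\Delta(2n)\le e^{9H}$, Theorem 2 gives $\mathbb P\{c\sqrt n\,\Gamma^4>9H+u\}\le e^{-u}$ for $u\ge0$. Thus $\mathbb E\Gamma^4\le(9H+1)/(c\sqrt n)$, and Jensen's inequality gives the first bound.

For any fixed $(\rho,k)$, we have $L(\hat\rho,\hat k)\le\hat L(\hat\rho,\hat k)+\Gamma\le\hat L(\rho,k)+\Gamma$. Taking expectations gives the second bound. ∎

**Corollary 2 (Safe Searches).** On $\mathbb R^d$, the remainder in Corollary 1 tends to zero, uniformly over distributions, for each of these families:

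- (a) Euclidean distances on all feature subsets, if $d=o(\sqrt n)$;
- (b) all weighted Euclidean distances, if $d=o(\sqrt n/\log n)$;
- (c) all Mahalanobis distances, if $d^2=o(\sqrt n/\log n)$.

For fixed $d$, each of the three tuned classifiers is universally consistent: its expected risk tends to the Bayes risk for every distribution.

*Proof.* In (a), $\Delta\le2^d$. In (b) and (c), squared distances are linear in $p=d$ and $p\le d^2$ parameters, respectively. A comparison table on $m$ points is then a sign pattern of $m^3$ linear functions on $\mathbb R^p$. So $\Delta(m)\le(2m^3+1)^p$ and $H=O(p\log n)$.

Each family contains the Euclidean distance. Consistency follows from Corollary 1 and Stone's theorem with $k=\lfloor\sqrt n\rfloor$. ∎

## 6 The Self-Voting Effect

### 6.1 The Problem

Place labeled points on a grid, at most one per cell, so that the labels in each row and each column sum to zero. Let point $i$ poll everything outside its own row and column. By inclusion–exclusion, the result is
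$$
\text{total}-\text{row sum}-\text{column sum}+Y_i=Y_i .\tag{8}
$$
The deleted label has been recovered exactly, and arranging this takes only $O(\sqrt n)$ constraints. We turn this observation into two lower bounds for i.i.d. samples in Euclidean space. In both, $0<\varepsilon\le1/10$ is fixed and $n$ is sufficiently large in terms of $\varepsilon$.

### 6.2 Overfitting with Few Features

**Theorem 3 (Failure of Feature Selection).** There is a distribution on $\mathbb R^d\times\{-1,1\}$, with $d\le C\sqrt{n/\varepsilon}\,\log n$ and Bayes risk at least $1/2-\varepsilon$, that has the following property. With probability at least $0.99$, the Euclidean rule on some feature subset, with some $k$, has $\hat L\le\varepsilon$.

*Proof.* **Geometry.** Let $q=\lceil40\sqrt{n/\varepsilon}\rceil$. A *site* is a triple $(a,b,z)\in\{0,\dots,q\}^3$, whose entries are its row, column and color.

Choose unit vectors $u_0,\dots,u_q$ in dimension $O(\log q)$ with pairwise inner products at most $1/8$ in absolute value. Normalized random sign vectors provide these by Hoeffding's inequality. With $e_0,\dots,e_q$ the standard basis of $\mathbb R^{q+1}$, give a site the *base features*
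$$
\Big(e_z-\frac{\mathbf 1}{q+1}\Big)\otimes(u_a,u_b,1).
$$
These vectors have $O(q\log q)$ coordinates and a common squared norm below $3$. The inner product of two of them is
$$
\Big(\mathbf 1\{z=z'\}-\frac1{q+1}\Big)\big(\langle u_a,u_{a'}\rangle+\langle u_b,u_{b'}\rangle+1\big).
$$
If the sites differ in both row and column, this is at least $-\frac5{4(q+1)}$. If they share a row or column and differ in color, it is at most $-\frac{15}{8(q+1)}$. Pairs of the first kind are therefore strictly closer than pairs of the second kind.

**Distribution.** At each site $(a,0,0)$ and $(0,b,0)$ with $a,b\in[q]$, and at $(0,0,0)$, place two *reserves*, one for each label. A reserve consists of *bins*. A bin of mean $\lambda$ has probability $\lambda/n$, and its points have the site and label of the reserve.

Let $\ell=\lceil100\log n\rceil$. Each reserve has $12\ell$ small bins of mean $1$, and large bins of means $\ell(3/2)^i$ for $i=0,1,\dots$. The large bins stop at the first mean that reaches the reserve's *capacity*, which is $n^{2/3}$ at the origin and $3n^{1/3}$ elsewhere.

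Each bin has its own additional feature, equal to $10$ on that bin and $0$ elsewhere. The total number of features is $O(q\log n)$.

The reserves have total probability $O(qn^{-2/3}+n^{-1/3})=o(1)$. The remaining probability goes to *main points*, which have a uniform site in $[q]^3$ and an independent fair label. The Bayes risk is thus $1/2-o(1)$.

**A typical sample.** With probability $1-o(1)$, all of the following hold.

1. For each row or column in $[q]$ and each label, the number of main points is within $n^{1/3}$ of its mean $\mu\le\sqrt n$.
2. The sum $\Sigma_0$ of the main labels satisfies $|\Sigma_0|\le n^{2/3}$.
3. The reserves contain at most $\varepsilon n/2$ points.
4. In each reserve, at least $2\ell$ small bins contain exactly one point, and each large bin contains between $2/3$ and $4/3$ times its mean.

To verify this, first take a Poisson($n$) sample size, so that the counts of disjoint types are independent. Chernoff bounds show that each of the $O(q\log n)$ requirements fails with probability $O(n^{-3})$. Conditioning on size $n$ multiplies the failure probability by at most $e\sqrt n$.

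Call a main point *lonely* if no other sample point agrees with it in two or more site coordinates. The expected number of main points that are not lonely is at most $3n^2/q^2$. By Markov's inequality, there are at most $\varepsilon n/2$ of them with probability at least $0.996$. Fix a sample with all these properties.

**Adjusting the counts.** In each reserve, every integer from $0$ to the capacity is the total count of some set of bins. Indeed, the singleton bins give all totals up to $2\ell$. Together with the large bins before bin $i$, they contain at least
$$
2\ell+\tfrac23\ell\sum_{j<i}(3/2)^j\ge\tfrac43\ell(3/2)^i
$$
points, which is at least the count of bin $i$. By induction, adding each large bin leaves no gap in the attainable totals. The final total exceeds the last mean, and hence the capacity.

Let $h=\lceil\mu+n^{1/3}\rceil$. *Keep* all main points. Keep bins at the sites $(a,0,0)$ and $(0,b,0)$ so that every row and column in $[q]$ has exactly $h$ kept points of each label. The row reserves and the column reserves each contribute $-\Sigma_0$, so the kept labels now sum to $-\Sigma_0$. Keep bins at the origin to make this sum zero. Let $n'$ be the number of kept points.

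**The feature subset.** Select the base features and the features of all bins that were not kept. From a main point, kept points are at squared distance at most $12$, and all others are at squared distance at least $100$.

Set $k=n'-4h+1$. A lonely point $i$ has exactly $k$ kept points outside its row and column. Every other kept point in its row or column has a different color, and so is strictly farther away than these $k$. By (8), the labels of its $k$ nearest neighbors sum to $Y_i$. All lonely points are therefore classified correctly, and $\hat L\le\varepsilon$. ∎

### 6.3 Overfitting with Few Neighbors

Theorem 3 uses $k$ close to $n$. The next construction shows that requiring $k/n\to0$ does not raise the threshold on the number of candidates, and that the optimism can ruin the selection.

**Theorem 4 (Failure with Few Neighbors).**

- (a) There are a distribution on a Euclidean space and $k\le n^{3/4}$ for which $L=1/2$ always, and
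$$\mathbb P\{\hat L\le\varepsilon\}\ge\exp(-C\sqrt{n/\varepsilon}\,\log n).$$
- (b) There are a distribution and a list of at most $\exp(C\sqrt{n/\varepsilon}\,\log n)$ Euclidean feature subsets such that one candidate has $R_{n-1}\le3\varepsilon$, yet with probability at least $0.99$ every minimizer of $\hat L$ has risk $1/2$. This remains true if the search is restricted to $k\le n^{3/4}$.

*Proof.* **Part (a).** Put
$$
w=\lceil(4n/\varepsilon)^{1/4}\rceil,\quad q=w^2,\quad h=\lfloor(n/2-2\sqrt n)/q\rfloor,\quad k=(4w-6)h+1 .
$$
Then $k\le2n/w\le n^{3/4}$. Let $X$ equal an extra point $o$ with probability $1/n$, and otherwise be uniform on the grid $[w]^4$. Let $Y$ be an independent fair sign, so that $L=1/2$.

For two grid points, write $\chi_S$ for the indicator that they agree on all coordinates in $S$. Call them *adjacent* if they agree on coordinate 1 or on coordinate 2, but agree on neither $\{1,3\}$ nor $\{2,4\}$. The indicator of adjacency is
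$$
\chi_1+\chi_2-\chi_{12}-\chi_{13}-\chi_{24}+\chi_{1234}.\tag{9}
$$
The point $o$ is adjacent to nothing. If $G$ is the adjacency matrix, then $I+G/(w^4+1)$ is positive semidefinite, so it is the Gram matrix of unit vectors. In this embedding, adjacent points are strictly closer than distinct nonadjacent points.

With probability at least $1-2e^{-8}$, each label occurs at least $qh$ times. Condition on any such label sequence. Let $\mathcal E$ be the event that, for each label:

- the first $qh$ points with that label lie in the grid, and the rest lie at $o$;
- among these $qh$ points, each of the coordinate pairs $\{1,2\}$, $\{1,3\}$, $\{2,4\}$ takes each of its $q$ values exactly $h$ times.

Since $n-2qh\le4\sqrt n+2q\le3q$, the first requirement holds for both labels with probability at least $n^{-3q}/4$.

For the second, the perfectly even outcome of a uniform multinomial with $j$ cells is its most likely outcome. With at most $n$ trials, it has probability at least $(n+1)^{-j}$. For each label, apply this to the pair $\{1,2\}$. Then apply it to coordinate 3 within each value of coordinate 1, and to coordinate 4 within each value of coordinate 2. This gives $\mathbb P(\mathcal E)\ge(n+1)^{-9q}/4$.

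Given $\mathcal E$, each of these assignments is a uniformly random even assignment. Two given sample points in the grid agree on $\{1,2\}$ with probability at most $1/q$. Given all first and second coordinates, they then agree on coordinates 3 and 4 independently, each with probability at most $1/w$. The expected number of grid sample points that share their location is thus at most $n^2/q^2\le\varepsilon n/4$. With conditional probability at least $1/2$, there are at most $\varepsilon n/2$ of them.

On $\mathcal E$, consider a grid point $i$ alone at its location. Summing (9) over the sample shows that it has $4wh-6h+1=k$ adjacent sample points. These are its $k$ nearest neighbors. Summing (9) against the labels gives $Y_i$, because the first five terms contribute zero. So $i$ is classified correctly.

At most $3q\le\varepsilon n/2$ points lie at $o$. Hence, for every label sequence considered,
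$$
\mathbb P\{\hat L\le\varepsilon\mid Y_1,\dots,Y_n\}\ge p_0:=(n+1)^{-9q}/8 .\tag{10}
$$
This proves (a).

**Part (b).** Let $N=\lceil7/p_0\rceil$ and $X=(X^0,X^1,\dots,X^N)$. The label $Y$ is a fair sign, and $X^0$ is $Y$ flipped with probability $2\varepsilon$. The blocks $X^1,\dots,X^N$ are independent copies of the features in (a), independent of $(X^0,Y)$. Let $\rho_j$ be the Euclidean distance on block $j$.

Given the labels, the events in (10) are independent across the blocks $j\ge1$. So some such block has $\hat L(\rho_j,k)\le\varepsilon$ with probability at least $1-2e^{-8}-e^{-7}$.

Every rule based on $\rho_0$ has risk at least $2\varepsilon$. By Theorem 2, all these rules have $\hat L>\varepsilon$ with probability $1-o(1)$. When both events occur, every minimizer uses a block $j\ge1$ and has risk exactly $1/2$. On the other hand, $R_{n-1}(\rho_0,\lfloor\sqrt n\rfloor)\to2\varepsilon$ by Stone's theorem. ∎

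**Corollary 3 (The Worst-Case Tail).** Let $p_n(t)$ be the supremum of $\mathbb P\{L-\hat L>t\}$ over all spaces, dissimilarities, distributions and $k<n$. For fixed $0<t<1/2$ there is a constant $C_t$ such that, for all large $n$,
$$
ct^4\sqrt n\le\log\frac1{p_n(t)}\le C_t\sqrt n\log n .
$$

*Proof.* Apply Theorem 2 with $|\mathcal R|=1$, and Theorem 4(a) with $\varepsilon<1/2-t$. ∎

## 7 Comparison to Prior Work

### 7.1 One-Sided vs. Two-Sided Inequalities

The closest results are the distribution-free inequalities of Rogers and Wagner [20] and Devroye and Wagner [8, 9]. The table compares them at a fixed deviation. Here $\gamma_d$ is a geometric constant that grows exponentially with $d$.

| Result | Deviation | Tail bound |
|---|---|---|
| Rogers–Wagner [20] | two-sided | $O(k/n)$ |
| Devroye–Wagner [9] | two-sided | $O(\sqrt k/n)$ |
| Devroye–Wagner [8] | two-sided, in $\mathbb R^d$ | $O(1)\exp(-\Omega(n/(k\gamma_d)))$ |
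| Theorem 2 | optimism, any space and any $k$ | $\exp(-\Omega(\sqrt n))$ |

The third bound is stronger than ours when $k\gamma_d\ll\sqrt n$. It is vacuous once $d$ exceeds a constant multiple of $\log n$. The moment and exponential inequalities of Celisse and Mary-Huard [5] also depend on $k$ and $\gamma_d$.

Maurer [18], Chatterjee, Diaconis and Holmes [6], and Feldman et al. [10] study leave-one-out estimates of the probability of data-dependent sets. The general bounds in [6, 18] for these estimates control the second moment.

### 7.2 Leave-One-Out vs. Data Splitting

Devroye, Györfi and Lugosi [7, Chapter 26] treat the automatic choice of $k$ and of the metric, chiefly by data splitting. For regression with a fixed metric, Li [17] proved consistency of the leave-one-out choice of $k$, and Azadkia [2] proved an oracle inequality with dimension-dependent constants.

Theorem 4(b) separates the two procedures. On that instance, train on half the sample and select on the other half. By Hoeffding's inequality, this loses only $O(\sqrt{\log(nN)/n})=o(1)$ against the best half-sample candidate, so its expected risk tends to $2\varepsilon$. Leave-one-out selection has risk $1/2$ with probability at least $0.99$.

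### 7.3 Sources of the Techniques

Symmetrization is due to Vapnik and Chervonenkis [23]. Lemma 1 combines an entrywise polynomial with the trace bound on rank, as in Alon [1]. It is an approximate, nonsymmetric relative of the Bell–Rowlinson bound on the multiplicity of graph eigenvalues other than $0$ and $-1$ [4]. The quadratic-form estimate in Lemma 2 is standard; see [14].

Lemma 3 follows the Fourier method of Halász [13]. Ferber, Jain and Zhao [11] prove related bounds by splitting columns into blocks, and Rudelson and Vershynin [21] use the Brascamp–Lieb inequality for small-ball probabilities. Identity (8) reflects the large multiplicity of the eigenvalue $1$ in the complement of the rook's graph.

## 8 Conjectures and Open Problems

**Conjecture 1 (Exact Order).** For fixed $0<t<1/2$, $\log(1/p_n(t))=\Theta(\sqrt n\log n)$.

*Evidence, not a proof.* Each of the $\Theta(\sqrt n)$ constraints in Theorem 4 costs a polynomial factor in probability. Lemma 4 charges only a constant factor per constraint.

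The optimal dependence on $t$, and the worst-case tail for $k$ well below $n^{3/4}$, are also not determined here.

## 9 Discussion

### Limitations

The results concern binary labels and unweighted votes. Lemma 1 relies on the weights being $0$ or $1$. The constants are large and the power $t^4$ is not optimized, so Theorem 2 locates a threshold but does not give practical confidence intervals.

The lower bounds use distributions and dimensions that depend on $n$. Theorem 3 shows that a search over all feature subsets can report a false error rate. The stronger conclusion, that the search passes over a good classifier, is proved in Theorem 4 for a prescribed list of subsets.

## 10 Conclusion

Leave-one-out selection among nearest neighbor rules has a threshold at $\sqrt n$, up to one logarithmic factor. It is:

- **Safe below the threshold:** $e^{o(\sqrt n)}$ distances, or all subsets of $o(\sqrt n)$ features, can be searched together with all $k$ under any distribution (Theorem 2 and Corollary 2).
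- **Unsafe above it:** $e^{O(\sqrt n\log n)}$ distances, or $O(\sqrt n\log n)$ features, can make noise look almost perfectly predictable (Theorems 3 and 4).
- **Consistent in fixed dimension:** this holds even when the metric and $k$ are tuned together with no restriction on $k$ (Corollary 2).

## References

1. N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18, 2009.
2. M. Azadkia. Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495.
3. K. Ball. Volumes of sections of cubes and related problems. *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376, 1989.
4. F. K. Bell and P. Rowlinson. On the multiplicities of graph eigenvalues. *Bull. London Math. Soc.* 35, 2003.
5. A. Celisse and T. Mary-Huard. Theoretical analysis of cross-validation for estimating the risk of the $k$-nearest neighbor classifier. *JMLR* 19, 2018.
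6. S. Chatterjee, P. Diaconis and S. Holmes. Estimating the size of a set using cascading exclusion. arXiv:2508.05901.
7. L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
8. L. Devroye and T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inform. Theory* 25, 1979.
9. L. Devroye and T. Wagner. Distribution-free performance bounds for potential function rules. *IEEE Trans. Inform. Theory* 25, 1979.
10. V. Feldman, S. Kale, V. Raman, K. Talwar and A. Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244.
11. A. Ferber, V. Jain and Y. Zhao. On the number of Hadamard matrices via anti-concentration. *Combin. Probab. Comput.* 31, 2022.
12. J. Goldberger, S. Roweis, G. Hinton and R. Salakhutdinov. Neighbourhood components analysis. *NIPS*, 2004.
13. G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8, 1977.
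14. D. Hsu, S. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17, 2012.
15. M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Comput.* 11, 1999.
16. R. Kohavi and G. John. Wrappers for feature subset selection. *Artificial Intelligence* 97, 1997.
17. K.-C. Li. Consistency for cross-validated nearest neighbor estimates in nonparametric regression. *Ann. Statist.* 12, 1984.
18. A. Maurer. Concentration of the missing mass in metric spaces. arXiv:2206.02012.
19. J. Reunanen. Overfitting in making comparisons between variable selection methods. *JMLR* 3, 2003.
20. W. Rogers and T. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.* 6, 1978.
21. M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *IMRN*, 2015.
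22. C. J. Stone. Consistent nonparametric regression. *Ann. Statist.* 5, 1977.
23. V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.
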